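# Linear Programs with Known Objectives for Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean payoff game on a complete bipartite graph can be solved by a totally unimodular linear program with the weights on the right-hand side, once the objective has been guessed among exponentially many. We show that polynomially many additional variables and constraints cannot replace the guess. Consider a program with a fixed objective, a right-hand side affine in the weights, and a fixed matrix that is totally unimodular or has at most two nonzero entries per row. If its tight constraints determine the winner for all integer weights on the complete bipartite graph with $n/2$ vertices per player, then it has $2^{\Omega(n^{1/5})}$ constraints. More generally, $t$ adaptive rounds of such programs, with $N\ge2$ constraints per round, require $t\log N=\Omega(n^{1/5})$. In contrast, if a bound $W_0$ on the weights is fixed in advance, then $\mathrm{poly}(n,\log W_0)$ difference constraints suffice.

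## 1 Introduction

This paper studies how far the polyhedral approach to *mean payoff games* (MPGs) of Svensson and Vorobyov [19] can be taken. They associate with a game a system of *slack constraints*. Its matrix is totally unimodular, and the weights occur only on the right-hand side. On the complete bipartite graph $K_{p,p}$, one of $O(4^p)$ linear objectives has an optimum whose tight constraints reveal the winner. The difficulty is that the right objective depends on the weights.

Linear programs often become simpler in a space with more variables. Moreover, MPGs are now known to be solvable in strongly polynomial time (a result of OpenAI; see Comin [4]), so complexity theory no longer suggests an obstacle. This leads to three questions.

1. Can a slack system be enlarged, by polynomially many variables and constraints, so that one objective, *known in advance*, solves the game for all weights?
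2. If not, do general totally unimodular matrices, arbitrary two-variable inequalities, or a few adaptive rounds help?
3. What changes if a bound on the weights is known?

We answer the first two questions negatively, without any complexity assumption. Suppose that an algorithm solves programs of these two kinds, with right-hand sides affine in the weights, and learns about the weights only by seeing which constraints are tight. If it uses $t$ rounds of $N\ge 2$ constraints each and is correct for all integer weights on $K_{p,p}$, then $t\log N=\Omega(p^{1/5})$ (Theorem 2). The coefficients may be arbitrary reals, and the computation between rounds is unrestricted. For weights bounded by a given $W_0$, a single system of difference constraints of size $\mathrm{poly}(n,\log W_0)$ does suffice (Theorem 3). Thus the approach of [19] can be carried out in weakly polynomial size, but not in strongly polynomial size.

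The lower bound perturbs the weights on smaller and smaller scales. We prove that $O(\log N)$ well-chosen perturbations make the tight constraints of a program insensitive to all further ones. We then build a game on $O(R^5)$ vertices whose winner is still undecided after $R$ perturbations.

The first step follows the isolation arguments of Fenner, Gurjar and Thierauf [8] and of Gurjar, Thierauf and Vishnoi [13], which repeatedly double the length of a shortest cycle. Those arguments count near-minimum cycles in a structure with *no* short ones; see [18] for recent bounds. In our setting short cycles may abound, and we know only that their right-hand sides cancel. Theorem 1 is a substitute for the counting bound in this situation.

Known reductions of MPGs to linear programming [15, 1] put the weights into the exponents of matrix entries, and so lie outside our model. Earlier lower bounds concern other models: universal graphs [9], linear decision trees [14], and extended formulations by uncapacitated flows [10]. Our two classes of matrices both have dedicated strongly polynomial algorithms [20, 5]. Some restriction on the matrix appears necessary, since polynomial time algorithms for piecewise linear functions have recently been converted into small $(\max,+,-)$-circuits that are valid for all real inputs (see [21] and the work discussed there). We do not use that conversion. Our upper bound is in the spirit of compiling algorithms into linear programs [2].

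## 2 Preliminaries

### 2.1 Mean Payoff Games

An MPG is played on a finite directed graph $G$ without sinks. Its $n$ vertices are divided between Max and Min, and its edges carry weights $w$. We write $W=\max_e|w_e|$. The owner of the current vertex chooses the next edge. Max maximizes, and Min minimizes, the long-run average weight.

Every vertex $v$ has a value $\nu(v)$, which is the mean weight of a simple cycle, and both players have optimal positional strategies [7]. We say that Max *wins* from $v$ if $\nu(v)>0$, and that Min wins if $\nu(v)<0$. If no simple cycle has weight 0, there is always a winner. The graph $K_{p,p}$ has $p$ vertices of each player and all edges, in both directions, between vertices of different players. Logarithms are binary.

### 2.2 Programs and Schemes

**Definition 1 (Program and Report).** A *program* for $G$ is a linear program
$$\min\{c^Tz : Az\le b\},$$
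where $A$ and $c$ are fixed and real, and each entry of $b$ is a fixed real affine function of $w$ and $W$. Its *size* is the number of rows. It is *admissible* if $A$ is totally unimodular or has at most two nonzero entries in each row.

For given weights, the *report* of the program is the set of constraints that are tight in all optimal solutions. If there is no optimal solution, the report is "no optimum". □

**Definition 2 (Scheme).** Let $N\ge2$. A *$(t,N)$-scheme* for $G$ and a vertex $v_0$ runs for at most $t$ rounds. In each round it selects admissible programs of total size at most $N$ and receives their reports. The selection is an arbitrary function of the earlier reports. Finally, the scheme names the winner from $v_0$ as a function of all reports. It must be correct for all integer weights without 0-weight simple cycles. □

The objectives in [19, Propositions 11 and 12], each taken over its own copy of the slack system, form a $(1,2^{O(p)})$-scheme for $K_{p,p}$.

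*Remark 1.* Given its report, the optimal value of a program is a known affine function of $w$ and $W$: use any feasible dual solution supported on the report. The same holds for the optimal solution if it is unique, because it is then determined by the tight equations. Later rounds may therefore use these quantities in their right-hand sides. They may also test the sign of any affine function $\ell$, using the single constraint $0\le\ell$.

## 3 Stability of Reports

In this section the right-hand side is $b(u)+\delta b^0$, where $b$ is affine in a parameter vector $u$, the vector $b^0$ is fixed, and $\delta\ge0$. If there is an optimum at $u$ for $\delta=0$, we denote the report by $T(u)$.

A *dependency* is a vector $y$ with $y^TA=0$. Its *residue* is the affine function $y^Tb(\cdot)$.

**Proposition 1.** *Fix a point $u^*$. If there is no optimum at $(u,\delta)=(u^*,0)$, then there is none nearby. Otherwise:*

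1. *every dependency supported on $T(u^*)$ has a residue that vanishes at $u^*$;*
2. *$T(u)\subseteq T(u^*)$ for all $u$ near $u^*$ at which $T(u)$ is defined;*
3. *if all residues in 1 vanish identically, then the report is the same for all $(u,\delta)$ near $(u^*,0)$ with $\delta>0$.*

*Proof.* The dual program minimizes $y^T(b(u)+\delta b^0)$ over the fixed pointed polyhedron $D=\{y\ge0: y^TA=-c^T\}$. There is no optimum exactly when $D$ is empty or an extreme ray of $D$ has negative cost. This is an open condition.

If there is an optimum, call the optimal vertices and the extreme rays of cost zero *active*. By strict complementarity [16, Section 7.9], the report is the union of their supports.

For 1, let $z$ be optimal at $(u^*,0)$. Then $y^Tb(u^*)=y^TAz=0$.

Vertices and rays that are inactive at $(u^*,0)$ remain inactive nearby. This gives 2.

For 3, note that the active rays at $(u^*,0)$, and the differences of active vertices, are dependencies supported on $T(u^*)$. Such a vector $y$ has cost $\delta\,y^Tb^0$, whose sign is the same for all $u$ and all $\delta>0$. These signs determine the report near $(u^*,0)$. □

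## 4 Residues of Short Dependencies

We now work with an abstract *system*. It has at most $N$ rows $e$, where $N\ge2$. Each row has a vector $a_e$, a *label* $b_e$ in some real vector space, and a nonnegative *length*. The residue of a dependency $y$ is $y^Tb=\sum_e y_eb_e$. The length of any vector $y$ is the total length of its support, and $y_S$ is its restriction to a set $S$ of rows.

A nonzero dependency is *minimal* if its support is inclusion-minimal. Every dependency is a combination of minimal ones supported inside it.

We are free to rescale a row together with its label, and to change coordinates. Up to these operations, a binary matroid has at most one real representation [3].

**Definition 3 (Clean and Covered).** For $k>0$, a system is *$k$-clean* if every dependency of length at most $k$ has residue zero. A set of dependencies is *covered* if their residues lie in a union of $N^{O(1)}$ subspaces, each of dimension $O(1)$. □

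The implicit constants depend only on the number $\alpha\ge1$ in the statements below.

**Proposition 2.** *Let a system be $k$-clean, and let $\Lambda$ be a subspace of dimension at most $r$. Consider all vectors $y$ of length at most $k/(r+1)$ with $y^TA\in\Lambda$. Their values $y^Tb$ span a space of dimension at most $r$.*

*Proof.* Choose at most $r$ such vectors whose images $y^TA$ span all the other images. Any further vector differs from a combination of the chosen ones by a dependency of length at most $k$. That dependency has residue zero. □

### 4.1 Two Basic Classes

**Proposition 3.** *In a $k$-clean system with at most two nonzero entries per row, the minimal dependencies of length at most $\alpha k$ are covered.*

*Proof.* Let $y$ be minimal with support $C$, and let $X$ be the set of variables occurring in $C$. The rows in $C$ have rank $|C|-1$, so $|C|\le|X|+1$. Every variable of $X$ occurs at least twice, and there are at most $2|X|+2$ occurrences in all. Hence at least $|X|-2\ge|C|-3$ variables occur exactly twice.

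For each of these variables, join its two rows by an edge. This gives a multigraph on $C$ of maximum degree at most two, in which at most three components are paths. A component that is a cycle supports a dependency, so it is all of $C$; in that case delete one edge. We have split $C$ into at most three paths. For every subpath $I$, the inner variables cancel, so $y_I^TA$ involves at most two variables.

Cut the paths greedily into blocks. Each block is either a maximal subpath of length at most $k/3$ or a single longer row. Two consecutive blocks have total length above $k/3$, so there are at most $6\alpha+3$ blocks.

A block consisting of one row $e$ contributes a multiple of $b_e$ to the residue. By Proposition 2, any other block contributes an element of a space of dimension at most two that depends only on a pair of variables. There are $O(N^2)$ such lines and spaces. The sums of at most $6\alpha+3$ of them form the required family. □

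In particular, Proposition 3 applies to every system whose row matroid is graphic.

For cographic matroids we use a theorem of Goemans and Williamson [12]. Let $\mathcal U$ be a family of vertex sets of a graph, and write $\partial U$ for the cut of $U$. Suppose that $\emptyset\notin\mathcal U$, and that the sets outside $\mathcal U$ are closed under complements and disjoint unions. Suppose also that $x\ge0$ satisfies $x(\partial U)\ge1$ for all $U\in\mathcal U$. Then, for all edge costs $\kappa\ge0$, some edge set $F$ meets every such cut and has $\kappa(F)\le2\kappa^Tx$.

**Proposition 4.** *In a $k$-clean system whose row matroid is cographic, the minimal dependencies of length at most $\alpha k$ are covered.*

*Proof.* After rescaling, the rows are the arcs of a digraph, and the dependencies form its cut space. Each minimal dependency is a multiple of a signed cut vector.

For a vertex $v$, let $\beta_v$ be the sum of the labels entering $v$ minus the sum of those leaving it. The cut of $U$ has residue $\beta(U)=\sum_{v\in U}\beta_v$. The family $\mathcal U=\{U:\beta(U)\ne0\}$ satisfies the hypotheses above. By cleanness, we may take $x_e$ to be the length of $e$ divided by $k$.

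Let $\mathcal C$ be any nonempty collection of supports of minimal dependencies of length at most $\alpha k$. Let $\kappa_e$ be the fraction of its members that contain $e$. Then $\kappa^Tx\le\alpha$, so the set $F$ given by the theorem meets a member of $\mathcal C$ in at most $2\alpha$ arcs on average. Hence it meets at least half of the members in at most $4\alpha$ arcs.

Every connected component $U$ of the spanning subgraph $F$ has $\beta(U)=0$. By routing along a spanning forest of $F$, we obtain labels $b'$ that vanish outside $F$ and induce the same $\beta$. They give the same residues as $b$. So half of $\mathcal C$ is handled by the subspaces spanned by at most $4\alpha$ of the labels $b'_e$.

There are at most $2^N$ supports, so $N+1$ repetitions handle them all. □

### 4.2 Totally Unimodular Matrices

We use Seymour's decomposition [17] in the form of Dinitz and Kortsarz [6]; see [11, Theorem 2]. The row matroid $M$ of a totally unimodular matrix is a sum of regular matroids, called *pieces*, placed at the nodes of a tree. The decomposition has the following properties.

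- The tree and the pieces have size $N^{O(1)}$.
- Each piece is graphic, cographic, or of rank at most five.
- Nonadjacent pieces are disjoint. Adjacent pieces share a set $Z$, which is empty, a single element, or a *triangle* (a minimal dependent triple) of both.
- The elements of $M$ are the unshared elements. The binary cycles of $M$ are the symmetric differences of cycles of the pieces that contain no shared element.
- The sums can be performed in any order, with the shared triangles remaining triangles.

A shared element that is a loop in one of its pieces can be contracted in both, so we assume there is none. We first transfer the decomposition to the reals.

**Proposition 5.** *After rescaling and a change of coordinates, one can assign real vectors $a_z$ to the shared elements so that every piece is represented by its vectors and, for every tree edge with shared set $Z$:*

1. *the spans of the two sides of the edge meet exactly in $\operatorname{span}Z$;*
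2. *for every set $X$ of elements, $\operatorname{span}X\cap\operatorname{span}Z$ is spanned by elements of $Z$.*

*Proof.* Property 2 holds over $GF(2)$, where every nonzero vector of $\operatorname{span}Z$ belongs to $Z$. The dimension of the intersection, and the elements of $Z$ that it contains, depend only on the matroid. So 2 also holds in every real representation of a binary matroid.

Attach the pieces one at a time, both over $\mathbb R$ and over $GF(2)$, keeping the shared elements. Rescale each new piece so that the vectors of $Z$ agree, and let its span meet the previous span only in $\operatorname{span}Z$. This free gluing gives 1.

For a set $X_1$ of old elements and a set $X_2$ in the new piece,
$$\operatorname{rank}(X_1\cup X_2)=\operatorname{rank}X_1+\operatorname{rank}X_2-\dim(U_1\cap U_2),$$
where $U_i=\operatorname{span}X_i\cap\operatorname{span}Z$. By 2, the right-hand side is the same over both fields. Inductively, the two configurations have the same matroid, which is therefore binary.

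Over $GF(2)$, the unshared elements represent $M$. Hence they also do so over $\mathbb R$, and uniqueness of the representation identifies them with the given rows. □

**Theorem 1 (Covering).** *There is an absolute constant $d$ with the following property. Consider a system with at most $N$ rows of unit length, whose matrix is totally unimodular or has at most two nonzero entries per row. Suppose that it is $k$-clean for an integer $k\ge1$. Then the residues of its minimal dependencies of length at most $2k$ lie in a union of at most $N^d$ subspaces of dimension at most $d$.*

*Proof.* By Proposition 3, only the totally unimodular case remains. Use the vectors of Proposition 5 and put $h=k/5$. Let $y$ be a minimal dependency with support $C$, where $|C|\le2k$.

*Marking nodes.* Root the tree and proceed from the leaves upward. Mark a node if it contains more than $h$ rows of $C$, counting also those descendants that are not marked and not separated from it by a marked node. Fewer than ten nodes are marked. Add the root and all lowest common ancestors of marked nodes, obtaining a set $J$ of at most 20 nodes.

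Every component of the tree minus $J$ contains at most $h$ rows of $C$ and has one or two neighbors in $J$. Call it *pendant* if it has one. At most 19 components have two. There are only $N^{O(1)}$ possible sets $J$, so it suffices to cover the dependencies that lead to one fixed $J$.

*Components with two neighbors.* Let $K$ be the set of rows of such a component, and let $Z,Z'$ be the shared sets on its boundary. By Proposition 5, $y_K^TA$ lies in $\operatorname{span}(Z\cup Z')$, which has dimension at most four. By Proposition 2, $y_K^Tb$ lies in a fixed space of dimension at most four.

*The system at a node $s\in J$.* We turn the piece at $s$ into a system that depends only on $J$. Unshared elements keep their labels and lengths. Suppose that $z$ is shared with a pendant component, and that $a_z$ is a combination of at most $h$ rows of that component. Choose such a combination $y^z$ with the fewest rows. Give $z$ the label $(y^z)^Tb$ and the length of $y^z$. Give every other shared element label $0$ and length $k+1$.

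This system is $k$-clean. Indeed, substituting $y^z$ for $z$ turns a dependency of length at most $k$ into one of the original system, of length at most $k$ and with the same residue.

*The trace of $y$ at $s$.* Let $S$ be the set of rows in one branch of the tree at $s$, attached along $Z$. We claim that $y_S^TA$ is zero or equals $\lambda a_z$ for some $z\in Z$ and $\lambda\ne0$. This vector lies in both
$$\operatorname{span}(C\cap S)\cap\operatorname{span}Z\quad\text{and}\quad\operatorname{span}(C\setminus S)\cap\operatorname{span}Z.$$
If both spaces were planes, $C$ would support two independent dependencies. So one of them has dimension at most one, and the claim follows from Proposition 5.

Keep the coefficients of $y$ on the unshared elements of $s$, and replace each branch with $y_S^TA\ne0$ by the coefficient $\lambda$ on $z$. This gives a dependency $y^s$ of the piece. It is zero or minimal, because substituting $y_S/\lambda$ for each $z$ would lift a smaller dependency to one supported on a proper subset of $C$.

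A pendant branch contributes at most $|C\cap S|$ to the length of $y^s$. At most 19 branches are not pendant. So $y^s$ has length at most $2k+19(k+1)\le40k$.

The possible vectors $y^s$ are therefore covered. For graphic and cographic pieces this follows from Propositions 3 and 4. In a piece of rank at most five, minimal dependencies have at most six rows, so their residues lie on $N^{O(1)}$ lines.

*Summing up.* For a pendant branch with $y_S^TA=\lambda a_z\neq0$, the vector $y_S-\lambda y^z$ is a dependency of length at most $2h$. Hence $y_S^Tb=\lambda b_z$. If $y_S^TA=0$, cleanness gives $y_S^Tb=0$. Thus the residue of $y^s$ is exactly the contribution to $y^Tb$ of the node $s$ and its pendant components.

Consequently $y^Tb$ is the sum of at most 20 residues of vectors $y^s$ and at most 19 terms $y_K^Tb$. Taking sums of the corresponding subspaces proves the theorem. □

## 5 Games That Run Linear Tests

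### 5.1 Test Circuits

A *test circuit* with parameter $u$ is an acyclic circuit built from the constant 1, NOT gates, binary AND gates, and *test gates*. A test gate has Boolean inputs $g_1,\dots,g_s$ and fixed linear forms $\ell_0,\dots,\ell_s$. It outputs 1 exactly when its *test value*
$$\ell_0(u)+\sum_{j=1}^s g_j\,\ell_j(u)$$
is positive. The size of a circuit counts gates and wires. A parameter $u$ is *regular* if no test value is zero.

**Proposition 6.** *A test circuit of size $m$ yields a bipartite game with $O(m)$ vertices, out-degree at most two, and weights of the forms $0$, $\pm1$ and $\pm\ell_j(u)$, with the following properties.*

1. *For regular $u$, Max wins from a designated vertex $v_0$ if the circuit outputs 1, and Min wins otherwise.*
2. *Every simple cycle has weight $\pm1$ or $\pm(\ell_0+\sum_{j\in I}\ell_j)(u)$, for some test gate and some set $I$ of its inputs.*

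*Proof.* For every gate $g$ we create vertices $g^+$ and $g^-$. We show inductively that if $g=1$, then Max wins from $g^+$ and Min wins from $g^-$, and that the winners are exchanged if $g=0$. Unspecified weights are zero.

For the constant 1, give $g^\pm$ a loop of weight $\pm1$. For $g=\neg f$, add edges $g^\pm\to f^\mp$. For $g=f_1\wedge f_2$, let Min move from $g^+$ to $f_1^+$ or $f_2^+$, and let Max move from $g^-$ to $f_1^-$ or $f_2^-$.

For a test gate and each sign $\sigma$, build a ring with Max vertices $x_0=g^\sigma,x_1,\dots,x_s$ and Min vertices $x_j^+,x_j^-$ for $1\le j\le s$. Its edges are as follows.

- The edge $x_0\to x_1$ has weight $\sigma\ell_0(u)$.
- From $x_j$, Max either *declares* $g_j=1$ by moving to $x_j^+$ with weight $\sigma\ell_j(u)$, or declares $g_j=0$ by moving to $x_j^-$.
- From $x_j^\pm$, Min either continues to $x_{j+1}$, where $x_{s+1}=x_0$, or *challenges* by moving to $g_j^\pm$.

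By induction, Min wins by challenging a false declaration and loses by challenging a true one. A lap with true declarations has weight $\sigma$ times the test value. If this is positive, Max wins by always declaring truthfully. If it is negative, Min wins by challenging exactly the false declarations.

Take $v_0=g^+$ for the output gate $g$. Every cycle is a loop or lies in a ring, which gives 2. Finally, subdivide each edge between vertices of the same player by a vertex of the opponent. This preserves the weights of cycles, and hence the winners. □

### 5.2 A Circuit That Reads Many Scales

Fix $R\ge1$ and let $u=(u_0,\dots,u_R)$. For a polynomial $F=\sum_{j\le R}F_jX^j$, put $u(F)=\sum_jF_ju_j$. The vector
$$\gamma(q)=(1,q,\dots,q^R)$$
then acts as evaluation at $q$. Let $I_i$ be the set of integers $q$ with $i2^R\le q<(i+1)2^R$.

The following procedure is a discrete form of Prony's method for recovering a measure from its moments. Start with $P_0=1$.

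**Stage $i$** (for $i=1,\dots,R$).

1. Set $Q:=P_{i-1}\cdot(X-i2^R)$.
2. For $j=R-1,\dots,0$: if $u\bigl(2Q-(2^{j+1}-1)P_{i-1}\bigr)>0$, set $Q:=Q-2^jP_{i-1}$.
3. Set $P_i:=Q$.

**Output** 1 exactly when $u(P_R)>0$.

Whatever the outcomes of the tests, $P_i=P_{i-1}\cdot(X-q_i)$ for some $q_i\in I_i$. We say that stage $i$ *returns* $q_i$.

**Proposition 7.** *The procedure is a test circuit of size $O(R^5)$. Suppose that $u=\sum_{j<i}\varepsilon_j\gamma(q_j)+\varepsilon\gamma(q)$ with $\varepsilon>0$ and $q\in I_i$, and that the earlier stages return $q_1,\dots,q_{i-1}$ at $u$. Then stage $i$ returns $q$, and all its test values are nonzero.*

*Proof.* All coefficients have $O(R^2)$ bits. There are $O(R^2)$ additions of shifted polynomials, each costing $O(R^3)$ gates. There are $R^2+1$ tests.

Each tested polynomial has a fixed degree $i$ and a fixed nonzero leading coefficient, which defines $\ell_0$. The $O(R^3)$ bits of its other coefficients, in two's complement, are the inputs of the test gate. Their forms are $\pm2^lu_j$ with $j<i$. This proves the size bound.

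Write $Q=P_{i-1}\cdot(X-\theta)$. Since $P_{i-1}$ vanishes at $q_1,\dots,q_{i-1}$, the test value in step 2 is
$$\varepsilon\,P_{i-1}(q)\,(2q-2\theta-2^{j+1}+1).$$
Here $P_{i-1}(q)>0$, because $q$ exceeds all the earlier roots. The last factor is odd, and it is positive exactly when $q\ge\theta+2^j$. So step 2 is a binary search for $q$. □

Let $G_R$, with weights $w(u)$, be the game that Proposition 6 gives for this circuit. It has two further properties:

- (a) $W$ is constant for $u$ near $0$, because of the loops of weight $\pm1$;
- (b) no simple cycle has a weight that vanishes identically in $u$, because the forms $\ell_j$ with $j\geq1$ do not involve the coordinate used by $\ell_0$.

### 5.3 Complete Bipartite Graphs

We adapt the reductions of [19, Proposition 2], taking care to create no 0-weight cycles.

**Proposition 8.** *If $p$ exceeds the number of vertices of $G_R$, then $G_R$ extends to $K_{p,p}$ by edges of constant weight so that (a) and (b) still hold. For regular $u$ near $0$, the winner from $v_0$ in $G_R$ wins from every vertex of $K_{p,p}$.*

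*Proof.* The vertex $v_0$ belongs to Max. Add a Max vertex $v_2$, a Min vertex $v_1$, and 0-weight edges $v_2\to v_1\to v_0$. Call the edges present so far *old*. Add vertices until each player has $p$.

Give every vertex other than $v_1,v_2$ a *back edge* to whichever of these two belongs to the opponent. Then add all missing edges. Number the new edges $1,2,\dots$, with the back edges first. Give edge $j$ the weight $-(4p)^j$ if it leaves a Max vertex, and $+(4p)^j$ otherwise. For $u$ near $0$, a simple cycle that contains new edges is then strictly unfavorable to the owner of its highest-numbered new edge. Properties (a) and (b) follow.

Take an optimal positional strategy of the winner in $G_R$. Let $Y$ be the set of vertices reachable from $v_2$ along old edges consistent with it. The winner follows this strategy on $Y$ and takes back edges elsewhere.

Consider a simple cycle consistent with these choices. If it contains a new edge that is not a back edge, then its highest-numbered edge belongs to the opponent. Otherwise the cycle lies in $Y$, because all the winner's moves enter $Y$, and neither old edges nor back edges leave it. In that case the cycle either contains back edges, all of them the opponent's, or is a cycle of $G_R$ that the optimal strategy allows from $v_0$. In every case it is strictly favorable to the winner. □

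## 6 The Lower Bound

**Theorem 2 (Lower Bound).** *Every $(t,N)$-scheme for $G_R$ and $v_0$ satisfies $t\log N=\Omega(R)$, where $G_R$ has $O(R^5)$ vertices and edges. Every $(t,N)$-scheme for $K_{p,p}$ satisfies $t\log N=\Omega(p^{1/5})$.*

*Proof.* We treat both graphs together. For $K_{p,p}$, use Proposition 8 with $R=\Theta(p^{1/5})$.

Increase the constant $d$ of Theorem 1 by one, so that $N^d$ subspaces suffice for all the programs of a round together. Suppose, for a contradiction, that
$$3d\,t\log N\le R.$$

We give the scheme weights $\mu\,w(u)$, with $u$ near $0$ and $\mu$ large. By (a), the right-hand side of any program is then $\mu\,(b(u)+\delta b^0)$, where $b$ is affine and $\delta=1/\mu$. The positive factor $\mu$ does not affect the report, so Proposition 1 applies.

*Steps.* After $i$ steps we hold a point
$$u^{(i)}=\sum_{j\le i}\varepsilon_j\gamma(q_j)$$
and an open neighborhood $U$ of it. Throughout $U$, the first $i$ stages have nonzero test values and return $q_1,\dots,q_i$. We start with $u^{(0)}=0$ and a small ball $U$. The set $U$ may be shrunk around the current point at any time.

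A step chooses $q\in I_{i+1}$ and moves to $u^{(i)}+\varepsilon\gamma(q)$, where $\varepsilon>0$ is small enough to stay in $U$. By Proposition 7, the invariant holds on a smaller neighborhood of the new point.

Suppose that we are given at most $N^d$ nonzero affine functions, all vanishing at $u^{(i)}$. We can choose the step so that none of them vanishes at the new point. Indeed, the linear part of each function, evaluated at $\gamma(q)$, is a nonzero polynomial in $q$ of degree at most $R$. So at most $RN^d\le R2^{R/3}<2^R$ values of $q$ are excluded.

*Fixing the reports of one round.* Suppose that the reports of all earlier rounds are constant for $u\in U$ and $0<\delta<\delta_0$. Then the programs of the current round are fixed. We examine them at $\delta=0$.

Whenever a program has no optimum at the current point, we shrink $U$ and $\delta_0$ so that it has none throughout, and discard it. For the remaining programs, we shrink $U$ before every step so that their sets $T$ can only decrease. Regard each set $T$ as a system with unit lengths, whose labels are the affine functions $b_e(\cdot)$.

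Assume that all these systems are $k$-clean. Theorem 1 gives at most $N^d$ subspaces, each of dimension at most $d$, that contain the residues of all minimal dependencies of length at most $2k$. By Proposition 1, a dependency that is still supported on $T$ has a residue vanishing at the current point. We may therefore replace each subspace by the subspace of its members that vanish there.

Choose a nonzero function from each nonzero subspace, and take a step after which none of them vanishes. Restrict the subspaces again. Every nonzero subspace loses a dimension. After at most $d$ such steps they are all zero, so the remaining systems are $2k$-clean.

To start this doubling, note that the residues of one-row dependencies lie on at most $N$ lines. One step therefore makes all systems 1-clean. After at most
$$1+d\lceil\log N\rceil\le3d\log N$$
steps, they are $N$-clean. By part 3 of Proposition 1, we can now shrink $U$ and $\delta_0$ so that all reports of this round are constant for $u\in U$ and $0<\delta<\delta_0$.

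*Conclusion.* The $t$ rounds use at most $R$ steps. Take arbitrary further steps until exactly $R$ have been made. The scheme now gives the same answer for all $u\in U$ and $0<\delta<\delta_0$.

On $U$, the final test of the circuit is the nonzero linear form $u\mapsto u(P_R)$, where $P_R=\prod_j(X-q_j)$. It vanishes at $u^{(R)}$, so it takes both signs on $U$. By (b), there are rational points $u^+,u^-\in U$ at which it has opposite signs and no simple cycle has weight 0.

Let $\mu>1/\delta_0$ be a common multiple of their denominators. The integer weights $\mu w(u^+)$ and $\mu w(u^-)$ have different winners but receive the same answer. This is a contradiction. □

**Corollary 1.** *Suppose that one of the following holds on $K_{p,p}$ for all integer weights without 0-weight simple cycles.*

1. *The reports of a fixed list of admissible programs determine the winner.*
2. *A fixed admissible program has a unique optimal solution, and a fixed affine function of this solution has the sign of $\nu(v_0)$.*
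3. *Two fixed admissible programs have optima, and the difference of their optimal values has the sign of $\nu(v_0)$.*

*Then the programs involved have total size $2^{\Omega(p^{1/5})}$.*

*Proof.* Case 1 is a scheme with one round. By Remark 1, cases 2 and 3 give schemes with two rounds. □

Case 3 includes the difference of two minimum cost flow values, with fixed supplies and capacities and with costs affine in the weights. To see this, apply it to the dual programs.

## 7 Bounded Weights

A *min-max sequence* defines variables $z_1,\dots,z_s$ in order. Each $z_k$ is the maximum or the minimum of one or two terms. A term is $f$ or $z_j+f$, where $j<k$ and $f$ is affine in the weights.

**Proposition 9.** *For every min-max sequence of length $s$ there is a program of size at most $2s$ whose unique optimal solution is the computed vector $z^*$. It consists of difference constraints and bounds on single variables.*

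*Proof.* Put $\sigma_k=1$ for a maximum and $\sigma_k=-1$ for a minimum. Require $\sigma_k(z_k-\tau)\ge0$ for each term $\tau$ of $z_k$, and minimize $\sum_k\sigma_k2^{s-k}z_k$.

For a feasible $z$, let $d_k\ge0$ be the distance from $z_k$ to its defining expression evaluated at $z$. By induction, $|z_k-z_k^*|\le d_1+\dots+d_k$. It follows that
$$\sigma_k(z_k-z_k^*)\ge d_k-\sum_{j<k}d_j.$$
Multiplying by $2^{s-k}$ and summing, we find that the objective at $z$ exceeds that at $z^*$ by at least $\sum_kd_k$. This sum is zero only for $z=z^*$. □

By Corollary 1, a min-max sequence that computes the sign of the value on $K_{p,p}$ for all integer weights has length $2^{\Omega(p^{1/5})}$. This holds even though its terms may add arbitrary multiples of the weights, positive or negative.

For bounded weights the situation is different. We use the fact that all values and optimal positional strategies of an MPG with integer weights are computable in deterministic polynomial time [4, Theorem 1].

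**Theorem 3 (Bounded Weights).** *Given $G$ and an integer $W_0\ge1$, one can construct, in time polynomial in $n$ and $\log W_0$, a program consisting of difference constraints and bounds on single variables with the following property. For all integer weights with $W\le W_0$, it has a unique optimal solution, and its report determines the set $\{v:\nu(v)>0\}$ and optimal positional strategies for both players.*

*Proof.* We give a min-max sequence. Let $L$ be the least integer with $2^L>2W_0$. For each edge $e$, start with $\tau=w_e+W_0$, and keep both $\tau$ and $-\tau$ as variables.

For $l=L,\dots,1$, the current $\tau$ is an integer in $[0,2^l)$. Compute
$$\beta=\min\bigl(1,\max(0,\tau-2^{l-1}+1)\bigr),\qquad 1-\beta=\min\bigl(1,\max(0,-\tau+2^{l-1})\bigr),$$
$$\tau'=\min(\tau,\,-\tau+2^l-1),\qquad -\tau'=\max(-\tau,\,\tau-2^l+1),$$
and continue with $\tau'$. The bits $\beta$ form the reflected binary code of $w_e+W_0$, from which $w_e$ is recovered in polynomial time.

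Hence a Boolean circuit of polynomial size, constructible in polynomial time, computes the required output from these bits. Keep every wire together with its complement, and implement AND by $\min$ and OR by $\max$. Apply Proposition 9.

Finally, add the constraint $z\le1$ for each output bit $z$. This leaves the optimal solution unchanged, and the constraint is tight exactly when the bit is 1. □

## 8 Conclusions

If a formulation must serve all integer weights, the guessed objective of [19] cannot be exchanged for polynomially many extra variables and constraints. This remains true for all totally unimodular matrices, for all two-variable systems, and with any polylogarithmic number of adaptive rounds. Once the weights are bounded, the exchange is possible at a cost polynomial in $n$ and their bit length.

We have not determined the exact exponent. The smallest one-round scheme for $K_{p,p}$ has size between $2^{\Omega(p^{1/5})}$ and $2^{O(p)}$. Our argument also relies on weights spread over many scales, and we leave open how the smallest size depends on $\log W_0$ between the regimes of Theorems 2 and 3.
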